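\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{property}{Property}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sat}{sat}
\newcommand{\ep}{\varepsilon}
\newcommand{\ve}{\mathbf e}
\newcommand{\vq}{\mathbf q}
\newcommand{\vs}{\mathbf s}
\newcommand{\vy}{\mathbf y}
\newcommand{\vw}{\mathbf w}
\newcommand{\vtau}{\boldsymbol\tau}
\newcommand{\vpsi}{\boldsymbol\psi}
\newcommand{\vxi}{\boldsymbol\xi}
\newcommand{\vphi}{\boldsymbol\varphi}
\newcommand{\mPhi}{\boldsymbol\Phi}
\newcommand{\mLam}{\boldsymbol\Lambda}
\newcommand{\mOm}{\boldsymbol\Omega}
\newcommand{\done}{\hfill$\square$}

\begin{document}
\begin{frontmatter}

\title{Sharp Accuracy and Torque-Spike Laws for a Barrier-Weighted Adaptive Controller of Euler-Lagrange Systems under Tight Constraints}
\author{Claude}
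\date{Autonomous unpublished manuscript}

\begin{abstract}
This article determines how the adaptive barrier controller of Sankaranarayanan et al.\ (2023) behaves when the prescribed error bound $b$ is small. Suppose that the bounds of the joints are comparable and shrink at a rate below $3/2$ times a leakage rate of the controller. After a transient, the position error, velocity error and torque are then $O(b^{10/3})$, $O(b^{4/3})$ and $O(b^{-2})$. With a fixed boundary layer, the first two orders become $b^3$ and $b$. All these orders are attained on every plant and for all gains: for a robot resting at a set point under a small constant bound, reducing the load at any fixed rate triggers a torque spike of order $b^{-2}$. For one joint and a suitable periodic load, every solution spikes recurrently, so the torque is unbounded if $b\to0$. A single-gain variant achieves $O(b^4)$, $O(b^2)$ and $O(1)$.
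\end{abstract}

\begin{keyword}
Adaptive control, barrier function, Euler-Lagrange system, tracking accuracy, torque peaking
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}
A robot with uncertain Euler-Lagrange (EL) dynamics often has to keep its tracking error below a prescribed bound. Barrier Lyapunov functions \citep{tee2009}, funnel control \citep{ilchmann2002,berger2023} and prescribed performance control \citep{bechlioulis2014} achieve this with gains that grow near the boundary. Some funnel controllers allow the bound to tend to zero while the input stays bounded \citep{lee2019,berger2021}.

A separate line of work treats state-dependent uncertainty by sliding-mode laws in which leaky adaptive gains multiply powers of the norm of the error state \citep{roy2020}. \citet{sank2023} combined the two ideas. They put a barrier into the sliding variable and weighted the error norm by powers of that barrier. A related gain, with a second barrier on the velocity, appears in the time-delay controller of \citet{gupta2026}.

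The analyses in these last two papers concern boundedness and constraint satisfaction for a given bound with a positive limit. They do not say what accuracy is gained, or what torque is spent, when the bound is tightened. The question is pressing for the controller of \citet{sank2023}, because its barrier is not normalized. Even at zero error, one regressor carries the weight $b^{-4}$, where $b$ is the bound. Moreover, their theorem asserts that the velocity error also obeys the bound, although the control law contains no velocity barrier.

We are not aware of an earlier study of this question. The contributions are as follows.
\begin{itemize}
\item For small, comparable bounds that do not shrink too fast relative to the leakage, the position error, velocity error and torque are eventually $O(b^{10/3})$, $O(b^{4/3})$ and $O(b^{-2})$. One formula covers the switching law and its boundary-layer versions (Theorem~\ref{th:upper}).
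\item These orders are sharp for every plant and all gains. At a set point with a small constant bound, any fixed rate of \emph{unloading}, however slow, causes a torque of order $b^{-2}$ (Theorem~\ref{th:sharp}).
\item For one joint and a periodic pulse load, such spikes recur along \emph{every} solution. If the bound tends to zero, the torque is unbounded (Theorem~\ref{th:every}).
\item A continuous law with one adaptive gain improves the three orders to $O(b^4)$, $O(b^2)$ and $O(1)$, for any exponential rate of shrinkage (Theorem~\ref{th:new}).
\end{itemize}
For tight bounds these results also decide the velocity assertion. It holds after a transient for the switching law, and it can fail at arbitrarily late times with a boundary layer.

The spikes differ from high-gain peaking \citep{sussmann1991}, since they do not come from an initial mismatch. They also differ from adaptive bursting \citep{anderson1985,hsu1987}, since they need neither a drift of the gain nor an excursion of the position error.

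Section~\ref{sec:model} states the problem, and Section~\ref{sec:laws} gives the two control laws. Section~\ref{sec:analysis} contains the theorems and proofs. Section~\ref{sec:example} works out an example, and Section~\ref{sec:concl} concludes.

\textbf{Notations:} $\|\cdot\|$ is the Euclidean or induced norm, $\lambda_{\min}$ is the least eigenvalue, and $x_+=\max\{x,0\}$. The letters $c,C$ denote positive constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$. Differential inequalities hold almost everywhere.

\section{System Dynamics and Problem Formulation}\label{sec:model}
Consider the fully actuated EL system
\begin{equation}\label{eq:EL}
\mathbf M(\vq)\ddot\vq+\mathbf C(\vq,\dot\vq)\dot\vq+\mathbf G(\vq)+\mathbf F(\dot\vq)+\mathbf d(t)=\vtau ,
\end{equation}
with $\vq,\vtau\in\mathbb R^n$ and the usual properties.
\begin{property}
$\mathbf M$ is symmetric, and $\underline m\mathbf I\le\mathbf M(\vq)\le\overline m\mathbf I$ with $\underline m>0$.
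\end{property}
\begin{property}
$\|\mathbf C\|\le\overline c\|\dot\vq\|$, $\|\mathbf G\|\le\overline g$, $\|\mathbf F\|\le\overline f\|\dot\vq\|$ and $\|\mathbf d\|\le\overline d$.
\end{property}
\begin{property}
$\dot{\mathbf M}-2\mathbf C$ is skew symmetric.
\end{property}
\begin{assum}
$\mathbf M$ is $C^1$, the maps $\mathbf C,\mathbf G,\mathbf F$ are continuous, and $\mathbf d$ is measurable. The controller knows neither these terms nor their bounds. The reference $\vq_d$ is $C^2$, with $\vq_d,\dot\vq_d,\ddot\vq_d$ bounded.
\end{assum}
The error $\ve=\vq-\vq_d$ must satisfy $|e_i(t)|<b_i(t)$. Put $b=\min_ib_i$ and $b_\infty=\lim_{t\to\infty}b(t)\ge0$.
\begin{assum}
The $b_i$ are positive, nonincreasing and $C^1$. There are $\kappa\ge1$ and $\omega\ge0$ such that, for all large $t$,
\begin{equation}\label{eq:b}
b_i\le\kappa b,\qquad \dot b_i\ge-\omega b_i .
\end{equation}
\end{assum}
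Properties 1--3 and Assumptions 1--2 are in force throughout.
\begin{remark}
\citet{sank2023} use $b_i=(\rho_{0i}-\rho_{ssi})\exp(-\omega_it)+\rho_{ssi}$. If all $\rho_{ssi}>0$, then \eqref{eq:b} holds with every $\omega>0$, so the restriction on $\omega$ in Theorem~\ref{th:upper} is void. If all $\rho_{ssi}=0$ and $\omega_i=\omega$, it holds with $b_\infty=0$.
\end{remark}
We call
\begin{align}
\vw(t)={}&-\mathbf M(\vq_d)\ddot\vq_d-\mathbf C(\vq_d,\dot\vq_d)\dot\vq_d\nonumber\\
&-\mathbf G(\vq_d)-\mathbf F(\dot\vq_d)-\mathbf d(t)\label{eq:w}
\end{align}
the \emph{load}. Exact tracking would require $\vtau=-\vw$. When a bounded load is prescribed, \eqref{eq:w} defines $\mathbf d$, and $\overline d$ is taken to bound it.

\textbf{Problem:} For the controller of \citet{sank2023}, find the worst-case orders in $b$ of $\ve$, $\dot\ve$ and $\vtau$ after the transient. If the torque deteriorates as $b\to0$, remove this defect without using a model.

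\section{Control Laws}\label{sec:laws}
Let $\mLam,\mPhi$ be symmetric positive definite, with $\lambda=\lambda_{\min}(\mLam)$ and $\phi=\lambda_{\min}(\mPhi)$. Define
\begin{gather*}
\zeta_i=(b_i^2-e_i^2)^{-1},\quad z=\max_i\zeta_i,\quad \psi_i=\zeta_ie_i,\\
\vy=\mPhi\vpsi,\qquad \vs=\dot\ve+\vy,\qquad \vxi=(\ve,\dot\ve).
\end{gather*}
The controller of \citet{sank2023} is
\begin{subequations}\label{eq:old}
\begin{align}
\vtau&=-\mLam\vs-\sum_{j=0}^4\hat K_j\chi_j\sat(\vs),\\
\dot{\hat K}_j&=\|\vs\|\chi_j-\eta_j\hat K_j,\qquad \eta_j>0,
\end{align}
\end{subequations}
where $\sat(\vs)=\vs/\max\{\|\vs\|,\delta\}$ with $\delta\in[0,1]$, and
\[
(\chi_0,\dots,\chi_4)=(1,\ \|\vxi\|,\ z\|\vxi\|,\ z^2\|\vxi\|,\ z^2\|\vxi\|^3).
\]
The case $\delta=0$ is their switching law. Its solutions are understood in the sense of Filippov, with $\sat(\mathbf 0)$ ranging over the closed unit ball. The case $\delta>0$ is the boundary layer suggested in their Remark~4. That paper leaves $\vxi$ and the saturation undefined. We use the standard definitions, as in \citet{gupta2026}.

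The variant proposed here keeps only the term $j=3$ of the switching law and replaces $\|\vxi\|$ by $\|\vs\|$:
\begin{equation}\label{eq:new}
\vtau=-\mLam\vs-\hat Kz^2\vs,\qquad \dot{\hat K}=z^2\|\vs\|^2-\eta_3\hat K .
\end{equation}
This is a barrier-weighted form of high-gain adaptation with leakage \citep{ioannou1984}. For both laws, the initial state has $|e_i(0)|<b_i(0)$, nonnegative gains and an arbitrary velocity. Solutions are taken to be maximal.

We abbreviate
\[
\ep=b^2,\quad k=\hat K_3,\quad \chi=\chi_3,\quad \eta=\eta_3,\quad \sigma=(\vs^T\mathbf M\vs)^{1/2}.
\]
Let $h(x)=x/\max\{x,\delta\}$ with $h(0)=0$. Without an argument, $h$ means $h(\|\vs\|)$.

Constants may depend on the plant, $\overline d$, $\vq_d$, $\mLam$, $\mPhi$, the $\eta_j$, $\kappa$, $\omega$, and an upper bound $\overline b$ for $b$. We take $\overline b=1$ except in Theorem~\ref{th:new}. Constants do not otherwise depend on the $b_i$, nor on $\delta$, $\mathbf d$ or the initial state. \emph{Eventually} means for $t\ge T$, where $T$ may also depend on the $b_i$, $\delta$ and the initial state, but not on $\mathbf d$ or on the choice of solution.

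The following estimates hold whenever \eqref{eq:b} holds and $b\le\overline b$. They therefore also hold on all of $[0,\infty)$ if $\kappa$, $\omega$ and $\overline b$ are enlarged in a way that depends on the $b_i$. First, $-2\omega\ep\le\dot\ep\le0$, and
\begin{equation}\label{eq:basic}
z\ge1/\ep,\quad \|\ve\|\le\kappa^2\ep\|\vpsi\|,\quad b_i^2\zeta_i=1+e_i\psi_i .
\end{equation}
Differentiation gives $\dot\vpsi=\mathbf J(\dot\ve+\mOm\ve)$, where $\mathbf J$ and $\mOm$ are diagonal with
\begin{equation}\label{eq:J}
\begin{gathered}
(\kappa^2\ep)^{-1}\le J_i=(b_i^2+e_i^2)\zeta_i^2\le2\kappa^2\ep z^2,\\
0\le\Omega_i=-2b_i\dot b_i/(b_i^2+e_i^2)\le2\omega .
\end{gathered}
\end{equation}
By \eqref{eq:EL} and Property 3,
\begin{align}
\tfrac{d}{dt}\tfrac12\sigma^2={}&\vs^T(\vtau+\vphi),\label{eq:sigma}\\
\vphi={}&-(\mathbf M\ddot\vq_d+\mathbf C\dot\vq_d+\mathbf G+\mathbf F+\mathbf d)\nonumber\\
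&+\mathbf C\vy+\mathbf M\mPhi\dot\vpsi .\label{eq:phi}
\end{align}
We have $\|\vxi\|\le\ep^2\chi$ and, since $\|\ve\|\le C$, also $(1+\|\dot\ve\|)\|\vpsi\|\le Cz\|\vxi\|\le C\ep\chi$. Hence the last two terms of \eqref{eq:phi} are $O(\ep\chi)$, and for some constant $a$,
\begin{equation}\label{eq:phibound}
\|\vphi\|\le a(1+\ep\chi).
\end{equation}
Finally, the barrier function $U=\frac12\sum_i\log(b_i^2\zeta_i)$ of \citet{tee2009} satisfies
\begin{gather}
\|\ve\|^2/(\kappa^2\ep)\le2U\le\vpsi^T\ve\le\kappa^2\ep\|\vpsi\|^2,\label{eq:U}\\
\dot U\le\vpsi^T(\dot\ve+\omega\ve)\le\|\vpsi\|\big(\|\vs\|+\omega\|\ve\|-\phi\|\vpsi\|\big).\label{eq:Udot}
\end{gather}

\section{Closed-Loop Analysis}\label{sec:analysis}
\subsection{Upper bounds}
The first lemma is essentially the position part of the theorem of \citet{sank2023}. We prove it because we need uniform constants and the cases $\delta>0$ and $b_\infty=0$.

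\begin{lemma}\label{le:safe}
Every solution under \eqref{eq:old} is global and satisfies $|e_i|<b_i$. Its signals are bounded on bounded intervals, uniformly in $\mathbf d$. There is a constant $b_*\in(0,1]$ such that, if $b_\infty<b_*$, then eventually $\|\vs\|\le C$ and $b_i^2\zeta_i\le2$.
\end{lemma}
\textit{Proof:} The gains remain nonnegative. By \eqref{eq:phibound}, $\|\vphi\|\le a'(1+\chi)$ for some $a'$. Let $V=\frac12\sigma^2+\frac12(a'-k)_+^2$. If $\|\vs\|\ge1$, then $h=1$, and \eqref{eq:sigma} gives
\[
\dot V\le-\lambda\|\vs\|^2+a'\|\vs\|+\eta a'^2 .
\]
Since $(a'-k)_+\le a'$, we have $\dot V\le-1$ whenever $V$ is large. Thus $\vs$ is bounded. Then \eqref{eq:U} and \eqref{eq:Udot} give $\dot U\le C'-\phi U/(\kappa^2\ep)$, where $C'$ depends on the bound for $\vs$. So $U$ is bounded too. Hence $z$, $\dot\ve$ and then the gains are bounded on bounded intervals, and the solution is global.

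Now repeat the argument from a time after which \eqref{eq:b} holds and $b\le b_*$. Eventually $\|\vs\|\le C$, and then $U\le Cb_*^2$. Since $b_i^2\zeta_i\le\exp(2U)$, a small $b_*$ gives the last claim.\done

Define the scales
\begin{equation}\label{eq:scales}
v_*=b\,(\delta+b^{4/3})^{1/4},\qquad e_*=b^2v_* .
\end{equation}
For $\delta=0$ they are $v_*=b^{4/3}$ and $e_*=b^{10/3}$.

\begin{theorem}\label{th:upper}
Let $\omega<3\eta_3/2$. There are constants $b_*,C>0$ such that, if $b_\infty<b_*$, every solution under \eqref{eq:old} eventually satisfies
\[
\|\ve\|\le Ce_*,\qquad \|\dot\ve\|\le Cv_*,\qquad \|\vtau\|\le Cb^{-2}.
\]
\end{theorem}
\textit{Proof:} We decrease $b_*$ as needed, which does not affect the other constants. We work at times when $b\le b_*$ and the eventual bounds of Lemma~\ref{le:safe} hold. Put
\[
\theta=\delta+\ep^{2/3},\qquad k_*=\theta^{1/2},\qquad p=(U/\ep)^{1/2},
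\]
so that $v_*^2=\ep k_*$. By \eqref{eq:basic} and \eqref{eq:U},
\[
p\asymp\|\vpsi\|\asymp\|\vy\|\asymp\|\ve\|/\ep,\quad \chi\asymp\|\vxi\|/\ep^2,\quad p\le C\ep\chi .
\]
The functions $p$ and $\sigma$ are locally Lipschitz in time, and their derivatives vanish almost everywhere on their zero sets.

Let $\mathcal S$ be the set of times at which $\|\vs\|<\phi\|\vpsi\|/2$. On $\mathcal S$ we have $\|\vxi\|\le Cp$, and \eqref{eq:Udot} gives $\dot U\le-\phi\|\vpsi\|^2/4$. At all times $\dot U\le Cp\|\vxi\|$. Therefore
\begin{align}
&\dot p\le-cp/\ep,\quad \dot p\le-c\ep\chi&&\text{on }\mathcal S,\label{eq:in}\\
&\dot p\le C\ep\chi,\quad p+\|\vxi\|\le C\|\vs\|&&\text{off }\mathcal S.\label{eq:out}
\end{align}
In particular $p\le C$ off $\mathcal S$, so \eqref{eq:in} shows that eventually $p\le C$.

\emph{Step 1: the gain dominates the position error.} Let $Y=p^2/\ep$ and $N=\eta+2\omega+1$. On $\mathcal S$, \eqref{eq:in} gives $\dot Y+NY\le0$. Off $\mathcal S$, \eqref{eq:out} and $p\le C\ep\chi$ give
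\[
\dot Y+NY\le Cp\chi\le C_1\|\vs\|\chi .
\]
Since $\dot k=\|\vs\|\chi-\eta k$ and $\eta\le N$, at all times
\[
\tfrac d{dt}(Y-C_1k)\le-N(Y-C_1k).
\]
Because $\ep$ decays at a rate of at most $2\omega<N$, eventually $Y-C_1k\le\ep$. Thus
\begin{equation}\label{eq:peak}
p^2\le C\ep(k+\ep).
\end{equation}

\emph{Step 2: the size of the gain.} By \eqref{eq:sigma} and \eqref{eq:phibound}, $\dot\sigma\le C(1+\ep\chi)-ckh\chi$. Let $r=\sigma+Ap+\delta$. By \eqref{eq:in}, the constant $A$ can be chosen so that
\begin{equation}\label{eq:r}
\dot r\le C-\ep\chi-ckh\chi\qquad\text{on }\mathcal S .
\end{equation}
Off $\mathcal S$ we have $\ep\chi\le C+\min\{\ep,\|\vs\|\}\chi$, because $\|\vs\|\le\ep$ implies $\ep\chi\le C$ there. Hence \eqref{eq:r} holds off $\mathcal S$ with the extra term $C\min\{\ep,\|\vs\|\}\chi$. Off $\mathcal S$ we also have $r\le C(\|\vs\|+\delta)$, and so
\[
r\min\{\ep,\|\vs\|\}\le C(\ep+\delta)\|\vs\| .
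\]
At all times $rh\ge c\|\vs\|$. Thus, for suitable $c_1$ and $\bar k=C_2(\ep+\delta)$,
\begin{equation}\label{eq:rr}
r\dot r\le r(C-\ep\chi)-c_1(k-\bar k)\|\vs\|\chi .
\end{equation}

Since $r\le C$, the first term on the right is at most $-\eta r^2+r(C'-\ep\chi)$. If $\ep\chi<C'$, then $\|\vxi\|\le C\ep$, and \eqref{eq:peak} gives $r\le C(\ep+\delta+\sqrt{\ep k})$. So in all cases
\[
r(C-\ep\chi)\le-\eta r^2+C(\ep+\delta+\sqrt{\ep k}).
\]
Let $V=\frac12r^2+\frac12c_1(k-\bar k)^2$. The adaptive law cancels the last term of \eqref{eq:rr}. Using $|\eta\bar k+\dot{\bar k}|\le C(\ep+\delta)$ and $k\le\bar k+CV^{1/2}$, we obtain
\[
\dot V\le-2\eta V+C(\ep+\delta)(1+V^{1/2})+C\ep^{1/2}V^{1/4}.
\]
Fix $\eta'\in(4\omega/3,2\eta)$. Young's inequality gives $\dot V\le-\eta'V+C\theta$, whereas $\dot\theta\ge-4\omega\theta/3$. Hence eventually $V\le C\theta$. With \eqref{eq:peak},
\begin{equation}\label{eq:k}
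k\le Ck_*,\qquad p\le Cv_*,\qquad \|\ve\|\le Ce_* .
\end{equation}

\emph{Step 3: the velocity.} Let $D=\frac12\sigma^2-(a+1)\ep k$. Since $\vs^T\vtau\le0$, \eqref{eq:sigma}, \eqref{eq:phibound} and \eqref{eq:k} give
\[
\dot D\le\|\vs\|(a-\ep\chi)+Cv_*^2 .
\]
Suppose that $D\ge C_3v_*^2$, with $C_3$ large. Since $v_*\ge\ep$, we then have $\|\vs\|\ge\max\{2\|\vy\|,4a\ep\}$. So $\|\dot\ve\|\ge\|\vs\|/2$ and $\ep\chi\ge\|\vs\|/(2\ep)$, whence
\[
\dot D\le-\|\vs\|^2/(4\ep)+Cv_*^2\le-cD/\ep .
\]
The logarithmic derivative of $v_*$ is bounded by a constant, so eventually $D\le C_3v_*^2$. Therefore $\|\vs\|+\|\vxi\|\le Cv_*$.

\emph{Step 4: the torque.} Since $v_*^2\le C\ep$, for $j=1,2,4$ we have $\chi_j\le C\ep\chi$ and $\|\vs\|\chi_j\le C$. Eventually these three gains are at most $C$, and $\hat K_0\le Cb_*$. Hence
\begin{equation}\label{eq:tau}
\vtau=-(k+O(\ep))\chi\sat(\vs)+O(b_*).
\end{equation}
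From $\ep^{2/3}\le v_*\le\theta$ we get $\max\{v_*,\delta\}\asymp\theta$, and so
\begin{equation}\label{eq:balance}
k_*h(v_*)\ep^{-2}\asymp1/e_* .
\end{equation}
Since $\|\sat(\vs)\|\le Ch(v_*)$, it follows that
\begin{equation}\label{eq:tauup}
\|\vtau\|\le C\|\vxi\|/e_*+Cb_*\le C/\ep .
\end{equation}
This completes the proof.\done

\subsection{Unloading causes a torque spike}
In this subsection and the next, $t\ge T$, where $T$ is so large that all estimates in the preceding proof hold. The symbol $o(1)$ denotes a quantity that tends to zero with $b_*$, with the same uniformity as the constants. By uniform continuity of the plant terms on compact sets,
\begin{equation}\label{eq:load}
\mathbf M\ddot\ve=\vtau+\vw+o(1),\quad \vphi=\vw+o(1)+O(\ep\chi).
\end{equation}
Define the \emph{holding torque}
\[
R=kz^2\|\ve\|\,h(\|\vy\|)\le C\|\ve\|/e_* .
\]
If $\dot\ve=\mathbf 0$, then $\ep\chi=o(1)$. If also $\ve\ne\mathbf 0$, then \eqref{eq:tau} gives
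\begin{equation}\label{eq:hold}
\vtau=-R\,\vy/\|\vy\|+o(1).
\end{equation}
Fix $\alpha>0$ and suppose that $\|\ve\|\ge\alpha e_*$. Since $\ep/k_*=o(1)$, \eqref{eq:peak} gives $k\ge c_\alpha k_*$ for small $b_*$. By \eqref{eq:balance}, we then have $R\ge c_\alpha$ and
\begin{equation}\label{eq:taulow}
\|\vtau\|\ge kh\chi\ge c_\alpha\|\vxi\|/e_*\quad\text{if }\|\vs\|\ge\|\vy\|/2 .
\end{equation}

The mechanism behind the next lemma is simple. When the load falls below the holding torque, the robot starts to move towards the reference. This motion increases $\|\vxi\|$, and with it the torque that caused the motion. The velocity then runs away before the position has changed appreciably.

\begin{lemma}\label{le:snap}
In the setting of Theorem~\ref{th:upper}, let the ratios $b_i/b$ be constant. Fix $\alpha,\nu,\ell>0$, $\gamma\in[0,\eta]$ and $\bar\mu\in(0,1)$. Mark the values at a time $t_0\ge T$ by the subscript $0$. Suppose that
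\begin{gather*}
\|\ve_0\|\ge\alpha e_*(t_0),\qquad \|\dot\ve_0\|<\bar\mu\|\vy_0\|,\\
\|\vy_0\|z_0^2\|\ve_0\|\ge(\eta-\gamma)k_0,
\end{gather*}
and that, for $0\le t<\ell$,
\begin{equation}\label{eq:ramp}
\|\vw(t_0+t)\|\le R_0\big(1-(\gamma+\nu)t\big)+o(1).
\end{equation}
For small $b_*$ there is then a time $t_1=t_0+o(1)$, $t_1>t_0$, at which
\begin{gather}
\|\ve-\ve_0\|=o(1)\|\ve_0\|,\nonumber\\
\|\dot\ve\|=\bar\mu\|\vy\|\ge(\bar\mu-o(1))\|\vy_0\|,\nonumber\\
\|\vtau\|\ge\big(\bar\mu(1-\bar\mu)-o(1)\big)R_0\|\vy_0\|/\|\ve_0\| .\label{eq:spike}
\end{gather}
If $\delta=0$, the factor $1-\bar\mu$ in \eqref{eq:spike} can be omitted.
\end{lemma}
\textit{Proof:} Constants may depend on the fixed parameters. Shift time so that $t_0=0$, and put
\[
u=\frac{\|\dot\ve\|}{\|\ve_0\|},\qquad L(t)=\int_0^tu,\qquad \mu=\frac{\|\dot\ve\|}{\|\vy\|}.
\]
Let $t_1$ be the first time at which $\mu=\bar\mu$ or $t+L=\ell_0$, where $\ell_0<\min\{\ell,1\}$ is a small constant. We work on $[0,t_1]$.

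We have $\|\ve-\ve_0\|\le L\|\ve_0\|$, and $b_i^2\zeta_i=1+o(1)$ by \eqref{eq:basic}. The bounds are proportional and nonincreasing, so
\begin{gather*}
\|\vy\|\ge(1-CL-o(1))\|\vy_0\|,\qquad z\ge(1-o(1))z_0,\\
\|\vxi\|\ge(1-L)\|\ve_0\|\sqrt{1+u^2},\quad \|\vs\|\ge(1-\mu)\|\vy\|>0 .
\end{gather*}
The function $h$ is nondecreasing, and $h(\rho x)\ge\rho h(x)$ for $\rho\in[0,1]$. With $f=(1-\mu)\sqrt{1+u^2}$, we obtain
\begin{align}
\|\vs\|\chi&\ge(1-CL-o(1))f\,(\eta-\gamma)k_0,\label{eq:s1}\\
h\chi&\ge(1-CL-o(1))f\,R_0/k_0 .\label{eq:s2}
\end{align}
For each fixed $\beta>0$,
\begin{equation}\label{eq:f}
f\ge1-o(1)+c_\beta(u-\beta)_+ .
\end{equation}
Indeed, if $u\le4/(1-\bar\mu)$, then $\mu\le C\ep u=o(1)$, and \eqref{eq:f} follows from the convexity of $\sqrt{1+u^2}$. For larger $u$, we have $f\ge(1-\bar\mu)u\ge1+(1-\bar\mu)u/2$.

By \eqref{eq:s1} and \eqref{eq:f}, $\dot k\ge-(\gamma+CL+o(1))k_0$ whenever $k\le k_0$. As $L$ is nondecreasing and $t\le1$, this gives $k\ge(1-\gamma t-CL-o(1))k_0$. With \eqref{eq:s2},
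\begin{equation}\label{eq:s3}
kh\chi\ge(1-\gamma t-C_4L-o(1))fR_0 ,
\end{equation}
where $C_4$ does not depend on $\beta$. Choose $\ell_0$ so that the bracket is at least $1/2$. Take $\beta=\nu/(2C_4)$ and $Q(t)=\int_0^t(u-\beta)_+$. Then $C_4L\le\nu t/2+C_4Q$. Moreover,
\[
\ep\chi\le C(1+u)\|\ve_0\|/\ep=o(1)(1+\dot Q).
\]
Combining \eqref{eq:load}, \eqref{eq:ramp}, \eqref{eq:f} and \eqref{eq:s3}, and using $R_0\asymp1$, we get
\[
kh\chi-\|\vphi\|\ge c(t+\dot Q)-CQ-o(1).
\]
Since $\|\vs\|\asymp\sigma>0$, \eqref{eq:sigma} yields
\[
\dot\sigma\le-c(t+\dot Q)+CQ+o(1).
\]
But $\sigma\ge0$ and $\sigma(0)=o(1)$. Integration gives
\[
t^2+Q(t)\le o(1)+C\int_0^tQ .
\]
By Gronwall's inequality, $Q(t_1)$ and $t_1$ are $o(1)$, and hence so is $L(t_1)$. For small $b_*$ the interval therefore ends with $\mu=\bar\mu$.

At that time $u\ge(\bar\mu-o(1))\|\vy_0\|/\|\ve_0\|$ and $f\ge(1-\bar\mu)u$. Since $\|\vtau\|\ge kh\chi$, \eqref{eq:s3} gives \eqref{eq:spike}. If $\delta=0$, then $h=1$, so \eqref{eq:s2} and \eqref{eq:s3} hold with $\sqrt{1+u^2}$ in place of $f$.\done

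\begin{theorem}\label{th:sharp}
Let $\vq_d$ and the $b_i$ be constant, and put $\mathbf B=\diag\{b_i\}$. Fix $\vw_0\neq\mathbf 0$ and $\nu,\ell>0$ with $\nu\ell\le1$. Under the constant load $\vw_0$, the closed loop with \eqref{eq:old} has an equilibrium. Let a solution rest at any such equilibrium until time $t_0$, and let
\[
\|\vw(t_0+t)\|\le(1-\nu t)\|\vw_0\|,\qquad 0\le t\le\ell .
\]
Then, as $b\to0$ with $\kappa$ fixed, the suprema over $[t_0,t_0+\ell]$ satisfy
\begin{gather*}
\sup\|\ve\|\ge ce_*,\qquad \sup\|\dot\ve\|\ge cv_*,\\
\sup\|\vtau\|\ge(\iota-o(1))\frac{\|\vw_0\|^2}{\|\mathbf B^2\mPhi^{-1}\vw_0\|}\asymp b^{-2}.
\end{gather*}
Here $\iota=1$ if $\delta=0$ and $\iota=1/4$ if $\delta>0$, and the constants may depend on $\vw_0$. In particular, all three orders in Theorem~\ref{th:upper} are sharp for every plant and all gains.
\end{theorem}
\textit{Proof:} The map $\ve\mapsto\vy$ is a homeomorphism from the open box onto $\mathbb R^n$. Set $\dot\ve=\mathbf 0$ and $\hat K_j=\|\vy\|\chi_j/\eta_j$. Then $\mathbf G(\vq_d+\ve)+\mathbf d-\vtau$ is a continuous function of $\vy$. This is true also for $\delta=0$, since the gains vanish at $\vy=\mathbf 0$. Its inner product with $\vy$ is at least $\lambda\|\vy\|^2-C\|\vy\|$, so it has a zero by Brouwer's theorem. This zero is an equilibrium.

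Since $T$ does not depend on $\mathbf d$, we may prolong the period of rest and assume that $t_0>T$. At the equilibrium, \eqref{eq:load} gives $\vtau=-\vw_0+o(1)$. Hence $\ve\neq\mathbf 0$ by \eqref{eq:tau}, and \eqref{eq:hold} gives
\begin{equation}\label{eq:equil}
R_0=\|\vw_0\|+o(1),\qquad \frac{\vy_0}{\|\vy_0\|}=\frac{\vw_0}{\|\vw_0\|}+o(1).
\end{equation}
From $R\le C\|\ve\|/e_*$ we get $\|\ve_0\|\ge ce_*$, and so $\|\vy_0\|\ge cv_*$. By \eqref{eq:basic},
\[
\|\vy_0\|/\|\ve_0\|=(1+o(1))\|\vw_0\|/\|\mathbf B^2\mPhi^{-1}\vw_0\| .
\]
Finally, $\|\vy_0\|z_0^2\|\ve_0\|=\eta k_0$, so Lemma~\ref{le:snap} applies with $\gamma=0$. Take $\bar\mu=1/2$ if $\delta>0$, and $\bar\mu$ arbitrarily close to $1$ if $\delta=0$.\done

\begin{remark}
The spike arrives after a time $o(1)$. For the ramp $\vw(t_0+t)=(1-\nu t)\vw_0$, only a vanishing fraction of the load has been removed by then. Yet the lower bound is proportional to the whole load. Its leading term does not involve $\nu$, $\mLam$, the $\eta_j$ or the inertia.
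\end{remark}

\subsection{Recurrent spikes along every solution}
Theorem~\ref{th:sharp} starts from an equilibrium. For one joint, no initial state escapes the phenomenon.

\begin{theorem}\label{th:every}
Let $n=1$, $\omega<3\eta_3/2$, $W>0$ and $0<\ell<1/\eta_3$. Let the load be $2\ell$-periodic, with
\[
w(t)=W(1-t/\ell)_+,\qquad 0\le t<2\ell .
\]
There are $b_*,c>0$, depending also on $W$ and $\ell$, with the following property. If $b_\infty<b_*$, then for every solution under \eqref{eq:old}, every sufficiently late interval of length $6\ell$ contains a time at which
\begin{equation}\label{eq:every}
|e|\ge ce_*,\qquad |\dot e|\ge cv_*,\qquad |\tau|\ge cb^{-2}.
\end{equation}
In particular, if $b_\infty=0$, the torque is unbounded along every solution.
\end{theorem}
\textit{Proof:} After a shift by a multiple of the period, the interval contains $\mathcal I=[-2\ell,2\ell]$. On $\mathcal I$ the scales \eqref{eq:scales} vary by bounded factors. Put $x=e/e_*(0)$. By Theorem~\ref{th:upper} and \eqref{eq:tauup},
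\begin{equation}\label{eq:x}
|x|\le C,\quad \dot e=o(1),\quad |\tau|\le C(|x|+|\dot x|)+o(1).
\end{equation}
We choose a small $\alpha>0$ in Step 4, and then $b_*$ small in terms of $\alpha$. Call a time a \emph{spike} if $|x|\ge\alpha/2$ and $|\dot e|=|y|/2$. At a spike $|s|\ge|y|/2$, so \eqref{eq:taulow} gives \eqref{eq:every}. Suppose that $\mathcal I$ contains no spike.

\emph{Step 1: on $[-\ell,\ell]$, $|x|\ge\alpha$ implies $|\dot e|<|y|/2$.} Otherwise $|\dot e|>|y|/2$ at such a time. Follow the solution in the time direction in which $|e|$ increases. As there is no spike, both inequalities persist up to the end of $\mathcal I$. Since $|y|\ge\phi|e|/b_*^2$, the value of $|x|$ reaches $\alpha\exp(\phi\ell/(2b_*^2))$. This contradicts \eqref{eq:x}.

\emph{Step 2: $|x(\pm\ell)|<\alpha$, and $x$ has no local maximum in $(0,\ell)$ with $x\ge\alpha$.} We use Lemma~\ref{le:snap} with $\gamma=\eta$, $\nu=1/\ell-\eta$, $\bar\mu=1/2$ and $c\alpha$ in place of $\alpha$. By Step~1, it produces a spike from any $t_0\in[-\ell,\ell]$ at which $|x|\ge\alpha$ and \eqref{eq:ramp} holds. At $t_0=\pm\ell$, \eqref{eq:ramp} holds because the load vanishes on $[t_0,t_0+\ell)$.

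Now let $t_0\in(0,\ell)$ be a local maximum with $x\ge\alpha$. Near $t_0$ we have $s>0$ and the load is continuous, so $e$ is $C^2$ and $\ddot e(t_0)\le0$. By \eqref{eq:load} and \eqref{eq:hold}, $w(t_0)\le R_0+o(1)$. Since $w(t_0+t)\le w(t_0)(1-t/\ell)$ for $0\le t<\ell$, \eqref{eq:ramp} holds again.

\emph{Step 3: $|x|\le2\alpha$ on $[0,\ell]$.} Consider a subinterval of $\mathcal I$ on which $x\ge\alpha$ and $w\le0$. Wherever $\dot x>0$, we have $s\ge y>0$, so \eqref{eq:taulow} gives $\tau\le-c_\alpha(1+\dot x)$. By \eqref{eq:load}, $\frac d{dt}(\dot e)_+\le-c_\alpha(\dot x)_+$ on the subinterval. Therefore $\int(\dot x)_+=o(1)$, and $x$ cannot rise from $\alpha$ to $2\alpha$ while $w\le0$. Symmetrically, it cannot fall from $-\alpha$ to $-2\alpha$ while $w\ge0$.

Since $|x(-\ell)|<\alpha$, we get $x(0)\le2\alpha$, and $x\ge-2\alpha$ on $[-\ell,\ell]$. Step~2 then gives $x\le2\alpha$ on $[0,\ell]$.

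\emph{Step 4: the load cannot be held.} On $[0,\ell/2]$ we have $w\ge W/2$. By \eqref{eq:load}, \eqref{eq:x} and Step~3,
\begin{equation}\label{eq:acc}
\ddot e\ge W/(2\overline m)-C(\alpha+|\dot x|)-o(1),
\end{equation}
where $C$ does not depend on $\alpha$. For small $\alpha$, the right side is positive wherever $|\dot x|<\alpha$. So $\dot x$ has at most one zero in $[0,\ell/2]$, and $\int_0^{\ell/2}|\dot x|\le8\alpha$. Integrating \eqref{eq:acc} gives $o(1)\ge W\ell/(4\overline m)-C\alpha$. This is a contradiction for small $\alpha$ and $b_*$.\done

\subsection{The single-gain variant}
\begin{theorem}\label{th:new}
Let $\omega\ge0$ and $\overline b>0$ be arbitrary, and let $b_\infty<\overline b$. Every solution under \eqref{eq:new} is global and satisfies $|e_i|<b_i$. The signals $\dot\ve$, $\hat K$ and $\vtau$ are bounded, and eventually
\[
\|\ve\|\le Cb^4,\qquad \|\dot\ve\|\le Cb^2,\qquad \|\vtau\|\le C .
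\]
\end{theorem}
\textit{Proof:} Put $g=bz\ge1/b$ and $\|\mathbf v\|_J^2=\mathbf v^T\mathbf J\mathbf v$. By \eqref{eq:basic} and \eqref{eq:J},
\[
\|\vy\|\le Cg,\qquad \|\mathbf J\|\le Cg^2,\qquad \|\vy\|\le\kappa b\|\vy\|_J .
\]
Hence $(1+\|\dot\ve\|)(1+\|\vy\|)\le1+Cg(\|\vs\|+\|\vy\|)$. With $\dot\vpsi=\mathbf J(\vs-\vy+\mOm\ve)$, \eqref{eq:phi} gives
\[
\|\vphi\|\le Cg\big(b+g\|\vs\|+\|\vy\|_J+\|\mOm\ve\|_J\big).
\]
Since $\psi_i^2\le J_i$, we have $\phi\|\vpsi\|^2\le\vpsi^T\vy\le\sqrt n\|\vy\|_J$. Thus
\[
\|\mOm\ve\|_J^2\le C\ep\|\vpsi\|^2\le C\ep\|\vy\|_J .
\]
Let $H=\frac12\sigma^2+\frac12\vpsi^T\mPhi\vpsi$. By these estimates and Young's inequality, there is a constant $a_1$ with
\begin{align*}
\dot H&=\vs^T(\vtau+\vphi)+\vy^T\mathbf J(\vs-\vy+\mOm\ve)\\
&\le(a_1\ep-\hat K)z^2\|\vs\|^2-\tfrac12\|\vy\|_J^2+C\ep .
\end{align*}
Let $V=H+\frac12((a_1+1)\ep-\hat K)_+^2$. The added term is at most $C\ep^2$, since $\hat K\ge0$. Using $\dot\ep\le0$, we get
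\begin{align}
\dot V&\le-\ep z^2\|\vs\|^2-\tfrac12\|\vy\|_J^2+C\ep\nonumber\\
&\le-cV/\ep+C\ep .\label{eq:Vnew}
\end{align}
With enlarged constants this holds from $t=0$, so $\vs$ and $\vpsi$ are bounded. By \eqref{eq:basic}, so is $b_i^2\zeta_i$. Then $\hat K$ is bounded on bounded intervals, and the solution is global and respects the constraints.

Next, eventually $V\le C\ep^2$. If $b_\infty>0$, this follows from \eqref{eq:Vnew} by comparison. If $b_\infty=0$, it follows from
\[
\tfrac d{dt}(V/\ep^2)\le-(c/\ep-4\omega)V/\ep^2+C/\ep .
\]
Therefore $\|\vs\|+\|\vpsi\|\le C\ep$, which gives the bounds on $\ve$ and $\dot\ve$. It also gives $z\asymp1/\ep$ and $\dot{\hat K}\le C-\eta\hat K$, so $\hat K$ is bounded. By \eqref{eq:phibound}, $\|\vphi\|\le C$.

For the torque, put $\Gamma=\hat K/\ep^2$ and $P=\Gamma\sigma$. Then $\|\vtau\|\le C(1+P)$, and
\[
\dot\sigma\le C-cP,\qquad \dot\Gamma\le C\sigma^2/\ep^4+4\omega\Gamma .
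\]
If $P\ge1$, then $\sigma^3\le\Gamma\sigma^4\le C\Gamma\ep^4$ and $\Gamma\ge1/\sigma\ge c$. Hence $\dot P\le\Gamma(C-cP)$ there, and eventually $P\le C$.\done

\begin{remark}
Bounded input in a vanishing funnel is known for other designs \citep{lee2019,berger2021}. Theorem~\ref{th:new} shows that it is also available with the sliding variable, barrier weight and leakage of \eqref{eq:old}, from any initial velocity. Its error exponents are upper bounds, and we do not claim that they are sharp.
\end{remark}

\section{Worked Example and Discussion}\label{sec:example}
\subsection{Scenario}
Take $\mPhi=\phi\mathbf I$, equal constant bounds $b$, and a fixed $\delta$. The robot holds a load of norm $W$ at a set point, and the load is then reduced as in Theorem~\ref{th:sharp}.

\subsection{Results}
At the equilibrium, $R=z^4\|\ve\|^2\|\vy\|h(\|\vy\|)/\eta$ and $\|\vy\|\sim\phi\|\ve\|/b^2$ as $b\to0$. By \eqref{eq:equil},
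\[
\|\ve\|\sim\begin{cases}(\eta W/\phi)^{1/3}\,b^{10/3},&\delta=0,\\[2pt] (\eta\delta W/\phi^2)^{1/4}\,b^{3},&\delta>0 .\end{cases}
\]
On unloading, the torque reaches at least $(\iota-o(1))\phi W/b^2$. Table~\ref{tb:orders} compares the three laws.

\begin{table}[h]
\centering
\caption{Orders after the transient. The first two rows are sharp.}\label{tb:orders}
\begin{tabular}{lccc}
\hline
Control law & $\|\ve\|$ & $\|\dot\ve\|$ & $\|\vtau\|$\\
\hline
\eqref{eq:old}, $\delta=0$ & $b^{10/3}$ & $b^{4/3}$ & $b^{-2}$\\
\eqref{eq:old}, fixed $\delta>0$ & $b^{3}$ & $b$ & $b^{-2}$\\
\eqref{eq:new} & $b^{4}$ & $b^{2}$ & $1$\\
\hline
\end{tabular}
\end{table}

We can now return to the assertion $|\dot e_i|<b_i$ in Theorem~1 of \citet{sank2023}. It cannot hold for all $t\ge0$, because the initial velocity is unrestricted. For $\delta=0$ and sufficiently tight bounds, our Theorem~\ref{th:upper} shows that it holds eventually, since $Cb^{4/3}<b$. For $\delta>0$, Lemma~\ref{le:snap} with $\bar\mu$ close to $1$ gives, in the present example,
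\[
\sup\|\dot\ve\|\ge(1-o(1))(\eta\delta\phi^2W)^{1/4}\,b .
\]
If $\eta\delta\phi^2W>n^2$, the assertion therefore fails for all small $b$, however late the unloading begins.

For scale, the values $\phi=1.2$ and $b=3^\circ$ used in that paper give $\phi/b^2\approx438$ when angles are measured in radians. This number only evaluates the leading term. We have neither estimated $b_*$ numerically nor run simulations. The analysis assumes exact continuous-time measurements, unlimited actuators and additive loads that do not change the inertia.

\section{Conclusions}\label{sec:concl}
For tight, comparable bounds that shrink slowly enough, the barrier-weighted switching controller has worst-case accuracy of order $b^{10/3}$, far better than prescribed. The price is a torque of order $b^{-2}$, which gentle unloading can trigger and which a boundary layer does not remove. For one joint, a fixed periodic load makes the torque unbounded along every solution when the bound vanishes at such a rate. Whether this statement about every solution extends to several coupled joints remains open. Replacing the error norm by the norm of the sliding variable removes the torque growth, improves the accuracy and needs one adaptive gain instead of five.

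\end{document}
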